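# A Mountain Pass Theorem with the Limiting Subdifferential for Scalar Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_f$ be the integral functional on $L_p(\Omega,\mathbb R)$, $1<p<\infty$, of a locally Lipschitz integrand with $p$-growth. Let $\Phi$ be a convex, lower semicontinuous, submodular functional with boundedly compact sublevel sets, such as the Dirichlet integral in the subcritical range. Under the mountain pass geometry and a Palais–Smale condition, nonsmooth critical point theory gives a function $u$ at the mountain pass level of $\Phi+I_f$ such that $-\partial\Phi(u)$ contains a selection of the Clarke subdifferential of the integrand along $u$. We prove that, when the measure is atomless, the Clarke subdifferential of the integrand can be replaced by its limiting subdifferential. This fails in general if the measure has an atom, if $\Phi$ is not submodular, or if the functions are vector valued. As an application, the superlinear subcritical Dirichlet problem of Ambrosetti and Rabinowitz, with a nonlinearity whose discontinuities are upward jumps, has a nontrivial almost everywhere solution for all but countably many values of the spectral parameter below the first eigenvalue.

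*Keywords:* Limiting and Clarke subdifferentials, integral functionals, mountain pass theorem, submodularity, discontinuous nonlinearities

*2020 Mathematics Subject Classification:* 49J52, 49J35, 58E05, 35R70

## 1. Introduction

One of the main uses of the subdifferential calculus of integral functionals is to turn a critical point of an energy $J=\Phi+I_f$ into a solution of a pointwise inclusion. The mountain pass theorem of A. Ambrosetti and P. H. Rabinowitz [2] was extended to locally Lipschitz functionals by K.-C. Chang [7]. Convex terms were admitted by A. Szulkin [19] and by D. Motreanu and P. D. Panagiotopoulos [17]. Combined with the calculus of F. H. Clarke [8], these theorems produce a solution of
$$0\in\partial\Phi(u)+L_q(\partial^C f(u)).\tag{C}$$
For an equation $-\Delta u=g(x,u)$ this means that every jump of $g$ is filled in with an interval. One would prefer the inclusion
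$$0\in\partial\Phi(u)+L_q(\partial^L f(u)),\tag{L}$$
which does not fill in the upward jumps. The equation itself has been recovered for minimizers [18], [1], under conditions on the jumps [1], [4], and in particular problems [14]. We know of no general result of this kind for mountain pass points.

There are three reasons to doubt that one exists.

- The mountain pass theorem is false for the limiting subdifferential on the real line, as $t\mapsto-|t|$ shows.
- The limiting subdifferential of $I_f$ cannot distinguish (L) from (C). E. Giner [12] proved that $\partial^LI_f(u)=\partial^CI_f(u)=L_q(\partial^Cf(u))$ on a separable atomless $L_p$ space when the Lipschitz rate is $q$-integrable. See [11], [13], [15] for related results.
- The solution set of (L) is not closed, which obstructs approximation arguments. The Dirichlet problem $-u''=\operatorname{sign}u$ on $(0,1)$ has solutions with $n$ nodal intervals. They tend to $0$, which satisfies (C) but not (L).

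We prove that the mountain pass level nevertheless carries a solution of (L) when the measure is atomless, the functions are scalar, and $\Phi$ is convex and submodular, under the usual growth and compactness conditions (Theorem 3.1). The integrand is only measurable in $\omega$ and locally Lipschitz in its second variable. Theorem 3.3 applies this to superlinear equations with upward jumps, without any condition on where the jumps lie. Proposition 3.4 shows that atomlessness, scalar values and submodularity are each needed. We do not treat minimax schemes with more than one parameter.

The proof has three ingredients. On the line, $\partial^L$ is the union of two intervals, one controlling descent to the right of a point and the other to its left. Atomlessness lets us pass continuously from one interval to the other, by a device familiar from the theory of decomposable sets [10]. Finally, submodularity lets us replace nearly optimal paths by piecewise monotone ones, along which one-sided control is enough. For this last step we adapt an exchange argument of D. Bienstock and P. Seymour [3] from graph searching, together with the idea of cutting a path with a minimizer, used for sweepouts by G. R. Chambers and Y. Liokumovich [6].

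Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

## 2. Preliminaries

Let $(\Omega,\mathcal S,\mu)$ be a complete $\sigma$-finite measure space, $1<p<\infty$ and $p^{-1}+q^{-1}=1$. We write $L_p=L_p(\Omega,\mathbb R)$, with norm $\|\cdot\|$ and the almost everywhere order. For a multifunction $M$, the set of its $q$-integrable selections is $L_q(M)$.

For a locally Lipschitz function $\varphi$ on $\mathbb R^d$, $\partial^F\varphi$ is the Fréchet subdifferential. The limiting subdifferential $\partial^L\varphi(t)$ consists of the limits of Fréchet subgradients at points tending to $t$, and $\partial^C\varphi(t)=\operatorname{co}\partial^L\varphi(t)$; see [8], [16].

Let $d=1$. For $s<s'$ put $\varphi[s,s']=(\varphi(s')-\varphi(s))/(s'-s)$. Let $\underline d(t)$ and $\overline d(t)$ be the lower and upper limits of $\varphi[s,s']$ as $s,s'\to t$, so that $\partial^C\varphi(t)=[\underline d(t),\overline d(t)]$. Let $\overline d_+(t)$ be the upper limit under the restriction $s\ge t$, and $\underline d_-(t)$ the lower limit under the restriction $s'\le t$.

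**Definition 2.1.** We set $\partial_+\varphi(t)=[\underline d(t),\overline d_+(t)]$ and $\partial_-\varphi(t)=[\underline d_-(t),\overline d(t)]$.

Both intervals are nonempty, and their union is $\partial^L\varphi(t)$ (Lemma 4.1). For $\varphi=-|\cdot|$ at $0$ they are $\{-1\}$ and $\{1\}$. By definition, $\overline d$ is upper semicontinuous and $\underline d$ is lower semicontinuous. Moreover $\overline d_+$ is upper semicontinuous from the right and $\underline d_-$ is lower semicontinuous from the left.

We use the following assumptions on $f:\Omega\times\mathbb R\to\mathbb R$ and $\Phi:L_p\to\mathbb R\cup\{+\infty\}$.

$(\mathcal H_1)$ *The integrand $f$ is measurable in $\omega$, $f(\cdot,0)\in L_1$, and there are $\alpha\in L_q$ and $\beta\ge0$ such that*
$$|f_\omega(s)-f_\omega(t)|\le\big(\alpha(\omega)+\beta(|s|+|t|)^{p-1}\big)|s-t|.$$

$(\mathcal H_2)$ *The functional $\Phi$ is proper, convex and lower semicontinuous, and $\{u:\|u\|\le R,\ \Phi(u)\le R\}$ is compact for every $R$.*

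$(\mathcal H_3)$ *The functional $\Phi$ is submodular: $\Phi(u\vee v)+\Phi(u\wedge v)\le\Phi(u)+\Phi(v)$.*

On a bounded open set, $(\mathcal H_2)$ and $(\mathcal H_3)$ hold for $\int|\nabla u|^r$ on $W_0^{1,r}$, $r>1$, and for the Gagliardo energies, provided $p$ is subcritical. These functionals are extended by $+\infty$ outside their natural spaces. Pointwise obstacles may be added.

Put $I(u)=I_f(u)=\int_\Omega f_\omega(u(\omega))\,d\mu$ and $J=\Phi+I$. The functional $I$ is Lipschitz on bounded sets and $I(u\vee v)+I(u\wedge v)=I(u)+I(v)$. Hence $J$ is lower semicontinuous and submodular, and its sublevel sets meet closed balls in compact sets.

For $B\in\mathcal S$ define
$$Q_B(u)=\{\xi\in L_q:\ \xi\in\partial_+f(u)\text{ a.e. on }B,\ \ \xi\in\partial_-f(u)\text{ a.e. on }\Omega\setminus B\}.$$
Write $Q_+=Q_\Omega$, $Q_-=Q_\emptyset$ and $Q_0(u)=L_q(\partial^Cf(u))$. These are nonempty order intervals of $L_q$. Their endpoints are measurable because the limits above can be taken along rational increments. We denote the support function of $Q_*(u)$ by $h_*(u;\cdot)$. Thus, with the slopes of $f_\omega$ evaluated at $u(\omega)$,
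$$h_B(u;v)=\int_B(\overline d_+v^+-\underline d\,v^-)\,d\mu+\int_{\Omega\setminus B}(\overline d\,v^+-\underline d_-v^-)\,d\mu\ \le\ h_0(u;v).\tag{2.1}$$

**Definition 2.2.** A *sweep* is a nondecreasing family $(B_s)_{0\le s\le1}$ in $\mathcal S$ such that $B_0=\emptyset$, $B_1=\Omega$, and $s\mapsto\int_{B_s}k\,d\mu$ is continuous for every $k\in L_1$.

If $\mu$ is atomless, every measurable set belongs to a sweep. This follows from the classical intermediate value property of atomless measures, applied to an equivalent finite measure on the set and on its complement.

**Definition 2.3.** Condition $(PS)_c$ holds if every sequence with $J(u_n)\to c$ and $\operatorname{dist}_{L_q}(0,\partial\Phi(u_n)+Q_0(u_n))\to0$ is bounded in $L_p$.

A *path* is a continuous map $[0,1]\to L_p$, and a *polygon* is a piecewise affine path. The mountain pass level between $e_0,e_1\in\operatorname{dom}\Phi$ is
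$$c=\inf\{\sup J\circ\gamma:\ \gamma\text{ is a path from }e_0\text{ to }e_1\}.$$
It is finite. By (4.1) below, polygons suffice in this definition. So in the examples above the same level is obtained from paths continuous in the Sobolev norm.

## 3. Main results

**Theorem 3.1.** *Let $\mu$ be atomless and assume $(\mathcal H_1)$–$(\mathcal H_3)$. Suppose that the mountain pass level $c$ between $e_0,e_1\in\operatorname{dom}\Phi$ satisfies $c>\max(J(e_0),J(e_1))$ and that $(PS)_c$ holds. Then there are $u\in L_p$ and $\xi\in-\partial\Phi(u)$ such that*
$$J(u)=c,\qquad \xi(\omega)\in\partial^Lf_\omega(u(\omega))\quad\text{a.e.}$$
*More precisely, $u$ can be chosen so that every sweep contains a set $B$ with $0\in\partial\Phi(u)+Q_B(u)$. If $\partial\Phi$ is at most single valued, then for this $u$ either $\xi\in\partial_+f(u)$ almost everywhere, or $\xi\in\partial_-f(u)$ almost everywhere.*

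**Corollary 3.2.** *Let $\mu$ be atomless, and assume $(\mathcal H_1)$–$(\mathcal H_3)$ and $(PS)_c$ for every $c$. If $J$ has two local minimizers in $\operatorname{dom}\Phi$, then* (L) *has at least three solutions.*

In the next theorem $\Omega\subset\mathbb R^N$ is bounded and open, and $\lambda_1$ is its first Dirichlet eigenvalue. We assume $p>2$, with $p<2N/(N-2)$ if $N\ge3$.

**Theorem 3.3.** *Let $g:\Omega\times\mathbb R\to\mathbb R$ be a Borel function and $G(x,t)=\int_0^tg(x,s)\,ds$. Assume that:*

1. *$|g(x,t)|\le C(1+|t|^{p-1})$, and $g(x,t)=o(|t|)$ as $t\to0$, uniformly in $x$;*
2. *there are $\theta>2$ and $t_0>0$ such that $0<\theta G(x,t)\le t\,g(x,t)$ for $|t|\ge t_0$;*
3. *$g(x,\cdot)$ has one-sided limits, and $g(x,t-)\le g(x,t)\le g(x,t+)$ for all $x,t$.*

*Then for every $\lambda<\lambda_1$ at least one of the two equations*
$$-\Delta u=\lambda u+g(x,u+)\ \text{ a.e. in }\Omega,\qquad -\Delta u=\lambda u+g(x,u-)\ \text{ a.e. in }\Omega\tag{3.1}$$
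*has a nonzero solution $u\in H_0^1\cap W^{2,q}_{\rm loc}$. For all but countably many $\lambda<\lambda_1$, every such solution has the property that $g(x,\cdot)$ is continuous at $u(x)$ for almost every $x$. In particular it then satisfies $-\Delta u=\lambda u+g(x,u)$ almost everywhere.*

**Proposition 3.4.** *Inclusion* (L) *may have no solution at the level $c$ in each of the following cases, all other assumptions of Theorem* 3.1 *being kept:*

(a) *$\mu$ is any given measure with an atom;*

(b) *$\Phi$ is not submodular;*

(c) *the functions take values in $\mathbb R^3$, ordered componentwise, even if each $f_\omega$ is submodular.*

*Moreover:*

(d) *in Theorem* 3.1, *even when $\partial\Phi$ is at most single valued, $\partial^L$ cannot be replaced by $\partial^F$, by $\partial_+$ alone, or by $\partial_-$ alone.*

## 4. Proofs

Assumptions $(\mathcal H_1)$–$(\mathcal H_3)$ are in force until the end of the proof of Corollary 3.2. The first lemma is essentially the known description of limiting subdifferentials on the line (compare [5]). We include a proof.

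**Lemma 4.1.** *For a locally Lipschitz $\varphi:\mathbb R\to\mathbb R$ we have $\partial^L\varphi(t)=\partial_+\varphi(t)\cup\partial_-\varphi(t)$.*

**Proof of Lemma 4.1.** A Fréchet subgradient at $s$ lies in both $\partial_+\varphi(s)$ and $\partial_-\varphi(s)$. The semicontinuity properties noted after Definition 2.1 therefore give the inclusion $\subset$.

For the converse, after subtracting a linear function, suppose $0\notin\partial^L\varphi(t)$. On some open interval around $t$, all Fréchet subgradients then have modulus at least some $\sigma>0$. So $\varphi$ has no local minimum there. It is therefore nondecreasing to the left, and nonincreasing to the right, of some point $\tau$ of the closed interval. Consequently $\varphi'\ge\sigma$ a.e. to the left of $\tau$ and $\varphi'\le-\sigma$ a.e. to its right. If $\tau\le t$, then $\overline d_+(t)\le-\sigma$. If $\tau>t$, then $\underline d(t)\ge\sigma$. Thus $0\notin\partial_+\varphi(t)$, and symmetrically $0\notin\partial_-\varphi(t)$. $\square$

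Put $W_+(u)=\{w:w\ge u\}$, $W_-(u)=\{w:w\le u\}$ and $W_0(u)=L_p$.

**Lemma 4.2.** *Let $*\in\{+,-,0\}$. If $w_n\in W_*(u)$, $w_n\to u$, $v_n\to v$ and $t_n\downarrow0$, then*
$$\limsup_n\frac{I(w_n+t_nv_n)-I(w_n)}{t_n}\le h_*(u;v),\qquad \limsup_nh_*(w_n;v_n)\le h_*(u;v).$$
*If $w_n=u$ for all $n$, the first inequality also holds with $h_B$, for every $B\in\mathcal S$.*

**Proof of Lemma 4.2.** By the Lipschitz bounds we may take $v_n=v$. Passing to subsequences, we may assume that $w_n\to u$ almost everywhere, with a majorant in $L_p$. By $(\mathcal H_1)$ all the integrands have a common integrable majorant. Fatou's lemma thus reduces both inequalities to pointwise ones.

Take $*=+$. Where $v>0$, the quotient is $v\,f_\omega[w_n,w_n+t_nv]$, and both arguments are at least $u$. Its upper limit is therefore at most $\overline d_+v$. Where $v<0$, its upper limit is at most $\underline d\,v$. The second inequality follows from the semicontinuity of $\overline d_+$ from the right and the semicontinuity of $\underline d$. The other two cases are treated in the same way. If $w_n=u$, the pointwise estimates for $+$ and $-$ both hold, and we use the first on $B$ and the second on its complement. $\square$

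If $I$ is $L$-Lipschitz on the segment $[v,w]$, convexity of $\Phi$ gives
$$J\le\max(J(v),J(w))+L\|v-w\|\quad\text{on this segment}.\tag{4.1}$$
Also, $\Phi$ and $J$ are continuous on every segment in $\operatorname{dom}\Phi$, because a finite lower semicontinuous convex function on a compact interval is continuous.

We call a polygon *monotone* if it is nondecreasing or nonincreasing for the order of $L_p$.

**Lemma 4.3 (Monotone rearrangement).** *Let $\ell=\max(J(e_0),J(e_1))$. If $e_0$ and $e_1$ are joined by a path with $\sup J<k$, then they are joined by a polygon in $\{J<k\}$ made of finitely many monotone polygons whose endpoints lie in $\{J\le\ell\}$.*

**Proof of Lemma 4.3.** By (4.1) and uniform continuity there is a polygon from $e_0$ to $e_1$ on which $\max J=k_1<k$. It lies in an order interval, on which $I$ has a Lipschitz constant $L$. Choose $\delta>0$ with $k_1+L\delta<k$, and subdivide the polygon into steps of length at most $\delta$. The subdivision points generate a sublattice $\mathcal L$ of $L_p$, which is finite by distributivity.

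Let $\mathcal G=\{w\in\mathcal L:J(w)\le k_1\}$. A *walk* is a finite sequence in $\mathcal G$ with steps of length at most $\delta$. By (4.1) it suffices to join $e_0$ to $e_1$ by a succession of monotone walks with endpoints in $\{J\le\ell\}$.

*Step 1. If $a\le b$ are joined by a walk in $\{a\le w\le b\}$, they are joined by a nondecreasing walk.*

We follow the argument of [3]. Let $N$ be the number of steps of the given walk. Consider the sequences $a=x_0,x_1,\dots,x_N=b$ in $\mathcal G\cap\{a\le w\le b\}$ such that $\|(x_j-x_{j-1})^+\|\le\delta$ for all $j$. Among those minimizing $\sum_jJ(x_j)$, choose one that is minimal for the termwise order.

Suppose $x_{j-1}\not\le x_j$. Then $1<j<N$. The bounds on the positive parts are preserved if $x_j$ is replaced by $x_{j-1}\vee x_j$. They are also preserved if $x_{j-1}$ is replaced by $x_{j-1}\wedge x_j$. The first replacement shows that $J(x_{j-1}\vee x_j)\ge J(x_j)$. By submodularity, $J(x_{j-1}\wedge x_j)\le J(x_{j-1})$, so the second replacement contradicts our choice. Hence the sequence is nondecreasing, and is therefore a walk.

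*Step 2. Let $\mathcal M$ be a sublattice of $\mathcal L$ and $m\in\mathcal G\cap\mathcal M$. Suppose that $J\ge J(m)$ along every walk in $\mathcal M$ that starts at $m$ and either stays above $m$ or stays below $m$. Then, for every walk $(z_j)$ in $\mathcal M$ starting at $m$, both $(m\vee z_j)$ and $(m\wedge z_j)$ are walks, and*
$$J(m)\le J(m\vee z_j)\le J(z_j),\qquad J(m)\le J(m\wedge z_j)\le J(z_j).$$

Both sequences have steps of length at most $\delta$. Argue by induction on $j$. If $J(m\vee z_j)<J(m)$, this point belongs to $\mathcal G$ and ends a walk forbidden by the hypothesis. The same applies to $m\wedge z_j$. This proves the two lower bounds, and submodularity then gives the two upper bounds.

*Step 3. For $m\in\mathcal G$, let $D_\pm(m)$ be the set of endpoints of walks that start at $m$ and stay in $W_\pm(m)$. Every minimizer $b$ of $J$ on $D_\pm(m)$ is joined to $m$ by a monotone walk.*

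Take the sign $+$; the other case is symmetric. The hypothesis of Step 2 holds for the point $b$ and the lattice $\mathcal M=\mathcal L\cap W_+(m)$. If $(z_j)$ is a walk in $\mathcal M$ from $b$ to $m$, then $(b\wedge z_j)$ is a walk from $b$ to $m$ in $\{m\le w\le b\}$. Now apply Step 1.

*Step 4.* Start at $m=e_0$. As long as $J$ takes a value below $J(m)$ on $D_+(m)$ or $D_-(m)$, move by a monotone walk to a minimizer on that set. Since $\mathcal G$ is finite, the process stops at a point $m_0$ satisfying the hypothesis of Step 2 with $\mathcal M=\mathcal L$. Construct $m_1$ from $e_1$ in the same way.

The points $m_0$ and $m_1$ are joined by a walk. By Step 2, $m_0\vee m_1\in D_+(m_0)$ and $J(m_0)\le J(m_0\vee m_1)\le J(m_1)$. The same holds with the indices exchanged. So the three values are equal, and $m_0\vee m_1$ minimizes $J$ on both $D_+(m_0)$ and $D_+(m_1)$. Step 3 joins it to $m_0$ and to $m_1$ by monotone walks. All the endpoints used satisfy $J\le\ell$. $\square$

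Fix a real number $c$. Two points of $\{J<c\}$ lie in the same *valley* if they are joined by a path with $\sup J<c$. A polygon contained in $\{J<c\}$ lies in one valley. By (4.1) we also have:

(V) *Given a bounded set and $\eta>0$, any two points of the set with $J\le c-\eta$ lie in the same valley if their distance is small enough.*

For $J(u)\le c$, and with $*$ denoting $+$, $-$, $0$ or a measurable set, define the convex set
$$Y_*(u)=\{y:\ \Phi(y)+I(u)+h_*(u;y-u)<c\}.$$
By (2.1), $Y_0(u)\subset Y_B(u)$ for all $B$. For $w,y\in\operatorname{dom}\Phi$ and $0<t\le1$, convexity of $\Phi$ gives
$$J(w+t(y-w))\le(1-t)J(w)+t\Big[\Phi(y)+I(w)+\frac{I(w+t(y-w))-I(w)}t\Big].\tag{4.2}$$
If $y\in Y_*(u)$, Lemma 4.2 and (4.2) show that $J(u+t(y-u))<c$ for all small $t>0$. We denote by $V(u,y)$ the valley containing these points.

**Lemma 4.4.** *Let $J(u)\le c$.*

(a) *If $Y_*(u)=\emptyset$, then $J(u)=c$ and $0\in\partial\Phi(u)+Q_*(u)$.*

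(b) *For each $B\in\mathcal S$, the map $V(u,\cdot)$ is constant on $Y_B(u)$.*

(c) *Let $*\in\{+,-,0\}$ and $y\in Y_*(u)$. There are $\rho,\tau,\eta>0$ with the following property. If $w\in W_*(u)$, $\|w-u\|\le\rho$ and $J(w)\le c+\eta$, then $w^\flat=w+\tau(y-w)$ satisfies*
$$w^\flat\in V(u,y),\qquad\|w^\flat-w\|\le1,\qquad J\le\max(J(w),c)\ \text{ on the segment }[w,w^\flat].$$
*If in addition $J(w)\le c$, then $y\in Y_*(w)$ and $V(w,y)=V(u,y)$.*

**Proof of Lemma 4.4.** (a) Since $u\notin Y_*(u)$, we have $J(u)=c$. Then $u$ minimizes $\Phi+h_*(u;\cdot-u)$. The second term is continuous, so the convex sum rule gives the conclusion.

(b) Let $y,y'\in Y_B(u)$. Their segment is a compact subset of $Y_B(u)$ on which $\Phi$ is continuous. By Lemma 4.2, for all small $t$ the bracket in (4.2), with $w=u$, is less than $c$ on this whole segment. Hence the segment from $u+t(y-u)$ to $u+t(y'-u)$ lies in $\{J<c\}$.

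(c) By Lemma 4.2 there are $\kappa,\rho,\tau\in(0,1)$ such that, for $w\in W_*(u)$ with $\|w-u\|\le\rho$ and for $0<t\le\tau$, the bracket in (4.2) is at most $c-\kappa$ and
$$\Phi(y)+I(w)+h_*(w;y-w)<c.$$
Decrease $\tau$ so that $\tau(\|y-u\|+1)\le1$, and put $\eta=\tau\kappa/2$. Inequality (4.2) gives the bound on the segment. It also gives $J(w^\flat)\le c-\eta$ when $J(w)\le c+\eta$.

Since $\|w^\flat-u^\flat\|\le\rho$, property (V) puts $w^\flat$ and $u^\flat$ in the same valley once $\rho$ is decreased. If $J(w)\le c$, then $J<c$ on the half-open segment $(w,w^\flat]$, so $w^\flat\in V(w,y)$. In particular $u^\flat\in V(u,y)$, and all the assertions follow. $\square$

The next lemma disposes of the distant parts of a path. Its proof is a localized form of the usual derivation of the mountain pass theorem from Ekeland's principle [9], [19].

**Lemma 4.5.** *Assume $(PS)_c$. There are $R,\varepsilon>0$ such that:*

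(a) *$Y_0(u)\ne\emptyset$ whenever $\|u\|\ge R$ and $J(u)\le c$;*

(b) *two points of $\{J<c\}$ joined by a polygon in $\{\|w\|\ge R+1,\ J(w)\le c+\varepsilon\}$ lie in the same valley.*

**Proof of Lemma 4.5.** By $(PS)_c$ there are $R>0$ and $\sigma\in(0,1)$ such that
$$\operatorname{dist}(0,\partial\Phi(w)+Q_0(w))>\sigma\quad\text{if }\|w\|\ge R\text{ and }|J(w)-c|\le\sigma.\tag{4.3}$$
Lemma 4.4(a) now gives (a).

Put $\varepsilon=\sigma/2$, and suppose that (b) fails for two points $a,b$. Let $\mathcal P$ be the set of continuous maps $(\gamma,k):[0,1]\to\operatorname{epi}J$ from $(a,J(a))$ to $(b,J(b))$. It is complete for the uniform distance associated with the maximum norm on $L_p\times\mathbb R$. The continuous functional $F(\gamma,k)=\max k$ is at least $c$ on $\mathcal P$. The given polygon provides an element with $F\le c+\varepsilon$.

By Ekeland's principle there is $(\gamma,k)\in\mathcal P$, within distance $1$ of that element, which has $F(\gamma,k)\le c+\varepsilon$ and minimizes $F+\varepsilon\operatorname{dist}(\cdot,(\gamma,k))$. In particular $\|\gamma(s)\|\ge R$ for all $s$. The set $Z=\{s:k(s)=\max k\}$ is a compact subset of $(0,1)$. Define
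$$\Theta(s,y)=I(\gamma(s))+h_0(\gamma(s);y-\gamma(s))+\sigma\|y-\gamma(s)\|-k(s).$$
This function is upper semicontinuous, and convex in $y$.

For each $s\in Z$ there is $y$ with $\Phi(y)+\Theta(s,y)<0$. If $J(\gamma(s))<k(s)$, take $y=\gamma(s)$. If $J(\gamma(s))=k(s)$ and no such $y$ existed, then $\gamma(s)$ would minimize $\Phi+\Theta(s,\cdot)$, and the sum rule would contradict (4.3).

A finite partition of unity $(\psi_i)$ therefore gives continuous functions $y(s)=\sum_i\psi_i(s)y_i$ and $\phi(s)=\sum_i\psi_i(s)\Phi(y_i)\ge\Phi(y(s))$ on a compact neighbourhood $Z'\subset(0,1)$ of $Z$, with $\phi(s)+\Theta(s,y(s))<0$. By compactness this last quantity is at most $-2\sigma\kappa$ for some $\kappa>0$. Put $v=y-\gamma$. Lemma 4.2, compactness of $Z'$ and (4.2) give $\tau>0$ such that
$$J(\gamma(s)+tv(s))\le k(s)-t\sigma(\|v(s)\|+\kappa)\qquad(s\in Z',\ 0\le t\le\tau).$$
Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ near $Z$, and supported in the interior of $Z'$. For small $r>0$ the pair
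$$\Big(\gamma+\frac{r\chi\,v}{\|v\|+\kappa},\ k-r\sigma\chi\Big)$$
belongs to $\mathcal P$, lies within distance $r$ of $(\gamma,k)$, and has $F$-value $\max k-r\sigma$. Since $\sigma>\varepsilon$, this is a contradiction. $\square$

**Proof of Theorem 3.1.** We prove the assertion on sweeps, which implies (L) by Lemma 4.1. Suppose it fails for every $u$ at the level $c$. By Lemma 4.4(a), each $u$ with $J(u)\le c$ then has a sweep $(B_s)$ for which all the sets $Y_{B_s}(u)$ are nonempty. When $J(u)<c$, any sweep will do.

*Step 1. We attach a valley to each point of $\{J\le c\}$.*

By Lemma 4.4(b), each $Y_{B_s}(u)$ determines one valley. By (2.1), an element of $Y_{B_s}(u)$ belongs to $Y_{B_{s'}}(u)$ for all $s'$ near $s$. So this valley does not depend on $s$, and we call it $V(u)$. The sets $Y_+(u)$ and $Y_-(u)$ are both nonempty, and
$$V(u,y)=V(u)\quad\text{for all }y\in Y_+(u)\cup Y_-(u).$$
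If $J(u)<c$, the choice $y=u$ shows that $u\in V(u)$.

Apply Lemma 4.4(c) with $*=+$ and with $*=-$. It gives $V(w)=V(u)$ for every $w\in\{J\le c\}$ that is comparable with $u$ and close enough to it. Therefore
$$V\text{ is constant on every connected, totally ordered subset of }\{J\le c\}.\tag{4.4}$$

*Step 2. We find bounded monotone polygons between different valleys.*

Let $R,\varepsilon$ be as in Lemma 4.5, and let $\Sigma$ be the sphere $\{\|w\|=R+2\}$. At each point of the compact set $\Sigma\cap\{J\le c\}$ we may apply Lemma 4.4(c) with $*=0$. We obtain finitely many data $(u_i,y_i,\rho_i,\tau_i,\eta_i)$ such that the open balls $U_i$ with centres $u_i$ and radii $\rho_i$ cover this set. For large $n$ they also cover $\Sigma\cap\{J\le c+1/n\}$, by compactness, and $1/n$ is smaller than $\varepsilon$ and all the $\eta_i$.

Take the polygon of Lemma 4.3 with $k=c+1/n$, omitting its constant parts. Cut it at the ends of its monotone parts and at the points where it meets $\Sigma$. There are finitely many such points, since the norm is strictly convex. Each resulting piece is monotone, and lies either in $\{\|w\|\le R+2\}$ or in $\{\|w\|\ge R+2\}$.

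For a cut point $w$ with $J(w)\le\ell$, put $w^\flat=w$. Any other cut point lies on $\Sigma$; for it, put $w^\flat=w+\tau_i(y_i-w)$, where $i$ is the least index with $w\in U_i$. In both cases $J(w^\flat)<c$.

The points $e_0$ and $e_1$ lie in different valleys, by the definition of $c$. Hence some piece $\Gamma_n$, with ends $a_n$ and $b_n$, has $a_n^\flat$ and $b_n^\flat$ in different valleys. If $\Gamma_n$ lay in $\{\|w\|\ge R+2\}$, adding the segments $[a_n^\flat,a_n]$ and $[b_n,b_n^\flat]$ would contradict Lemma 4.5(b). So all the $\Gamma_n$ lie in the compact set $\{\|w\|\le R+2,\ J(w)\le c+1\}$.

*Step 3. We pass to the limit.*

Along a subsequence, $a_n\to a$, $b_n\to b$, and $\Gamma_n$ converges in the Hausdorff distance to a compact connected set $\Gamma$ containing $a$ and $b$. The order of $L_p$ is closed and $J$ is lower semicontinuous. Thus $\Gamma$ is totally ordered and contained in $\{J\le c\}$. By (4.4), $V(a)=V(b)$.

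Along a further subsequence, one of two cases occurs.

- We have $J(a_n)\le\ell$ for all $n$. Then $J(a)\le\ell<c$, and (V) gives $a_n^\flat=a_n\in V(a)$ for large $n$.
- All the $a_n^\flat$ are defined with the same index $i$. Then $\|a-u_i\|\le\rho_i$, and Lemma 4.4(c) gives $a_n^\flat\in V(u_i,y_i)=V(a,y_i)=V(a)$.

In the same way $b_n^\flat\in V(b)$ along a subsequence. So $a_n^\flat$ and $b_n^\flat$ lie in the same valley, a contradiction. The assertion on sweeps is proved.

*Step 4. The single valued case.*

Let $u$ be the point just obtained, with $\partial\Phi(u)=\{-\xi\}$. Suppose that both sets $A_\pm=\{\xi\notin\partial_\pm f(u)\}$ have positive measure. Since $\mu$ is atomless, there is $A\subset A_+$ with $\mu(A)>0$ and $\mu(A_-\setminus A)>0$. Take a sweep containing $A$. If $B_s\supset A$, the condition $\xi\in Q_{B_s}(u)$ fails on $A$. If $B_s\subset A$, it fails on $A_-\setminus A$. This contradicts the choice of $u$ and completes the proof. $\square$

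**Proof of Corollary 3.2.** If $u$ is a local minimizer, then $Y_+(u)$, formed with $c=J(u)$, is empty. So $u$ solves (L) by Lemmas 4.4(a) and 4.1.

Let $e_0,e_1$ be the two local minimizers, with $J(e_1)\le J(e_0)$. Choose $0<r<\|e_1-e_0\|$ such that $e_0$ minimizes $J$ on the ball of radius $2r$ about it. If the infimum of $J$ on the sphere of radius $r$ about $e_0$ equals $J(e_0)$, it is attained by compactness, at a third local minimizer. Otherwise the mountain pass level exceeds $J(e_0)$, and Theorem 3.1 applies. $\square$

**Proof of Theorem 3.3.** Take $f=-G$, and let $\Phi(u)=\frac12\int(|\nabla u|^2-\lambda u^2)$ on $H_0^1$, extended by $+\infty$. Since $\lambda<\lambda_1$, $\sqrt\Phi$ is an equivalent norm on $H_0^1$. Assumptions $(\mathcal H_1)$–$(\mathcal H_3)$ hold. The set $\partial\Phi(u)$ equals $\{-\Delta u-\lambda u\}$ if this distribution belongs to $L_q$, and is empty otherwise. By assumption 3,
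$$\partial_\pm f_x(t)=\{-g(x,t\pm)\},\qquad\partial^Cf_x(t)=-[g(x,t-),g(x,t+)].$$

Assumption 1 gives $|G(x,t)|\le\delta t^2+C_\delta|t|^p$ for each $\delta>0$. Hence $J$ has a positive lower bound on a small sphere of $H_0^1$. Assumption 2 gives $J(te)\to-\infty$ as $t\to\infty$, for any nonzero $e\in H_0^1$. So the mountain pass level $c$ between $0$ and $te$ is positive for large $t$.

Suppose $J(u_n)\to c$ and $-\Delta u_n-\lambda u_n-\zeta_n\to0$ in $L_q$, where $g(x,u_n-)\le\zeta_n\le g(x,u_n+)$. Assumptions 1 and 2 give $\zeta_nu_n\ge\theta G(x,u_n)-C$. Testing with $u_n$ yields $(\theta-2)\Phi(u_n)\le C+o(1)\|u_n\|$, so $(u_n)$ is bounded. Thus $(PS)_c$ holds. The last assertion of Theorem 3.1 gives a solution of one of the equations (3.1) at the level $c>0$. It lies in $W^{2,q}_{\rm loc}$ by elliptic regularity.

Now suppose that, for uncountably many $\lambda$, some solution $u_\lambda$ of one of the equations (3.1) meets the discontinuities of $g$ on a set of positive measure. Then there are an integer $k$, distinct numbers $\lambda^{(n)}$, and corresponding solutions $u_n$ of the *same* one of the two equations, such that the sets
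$$E_n=\{x:\ |u_n(x)|\le k,\ \ g(x,u_n(x)+)-g(x,u_n(x)-)\ge1/k\}$$
have measure at least $1/k$. Since $\Omega$ has finite measure, the points lying in infinitely many $E_n$ form a set of positive measure. For each $x$, the function $g(x,\cdot)$ has only finitely many jumps of size at least $1/k$ in $[-k,k]$. Hence, for some $n\ne m$, the set $E_n\cap\{u_n=u_m\}$ has positive measure.

The first and second weak derivatives of $u_n$ and $u_m$ agree almost everywhere on this set. Subtracting the equations gives $(\lambda^{(n)}-\lambda^{(m)})u_n=0$ there, so $u_n=0$. This is impossible on $E_n$, because $g(x,\cdot)$ is continuous at $0$. $\square$

**Proof of Proposition 3.4.** (a) Let $A$ be an atom. Let $\Phi$ be the indicator function of the line $\mathbb R1_A$, and let $f_\omega(t)=-|t|1_A(\omega)$. The level between $-1_A$ and $1_A$ is $c=0$, and $(PS)_0$ holds. Every subgradient of $\Phi$ vanishes on $A$, whereas $\partial^Lf_\omega\subset\{-1,1\}$ there. So (L) has no solution.

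(b) Let $\Omega=(0,2)$ and $p=2$. Put $f_\omega(t)=-|t|$ for $\omega<1$ and $f_\omega(t)=-t^2$ for $\omega\ge1$. Write $(w,z)$ for the function equal to $w$ on $(0,1)$ and to the constant $z$ on $[1,2)$. Let $K$ be the set of $1$-Lipschitz functions $(0,1)\to[-1,1]$. For $0<s\le s_0$ put
$$w_s(\omega)=e^{-1/s}\sin(\omega/s^3),\qquad\eta_s=e^{-2/s},$$
and let $w_0=0$, $\eta_0=0$.

Let $E_1=\{(w_s,s):0\le s\le s_0\}$ and $E_2=K\times\{0\}$. On the compact set $E=E_1\cup E_2$ define a continuous function by $\phi(w_s,s)=s^2+\|w_s\|_1-\eta_s$ and $\phi=0$ on $E_2$. Let $\Phi(u)$ be the minimum of $\int\phi\,d\pi$ over the probability measures $\pi$ on $E$ with barycentre $u$, and $+\infty$ if there are none. This functional is convex and lower semicontinuous, with compact domain. So $(\mathcal H_2)$ and the Palais–Smale condition hold.

For measurable $\zeta:(0,1)\to[-1,1]$ and $z\in\mathbb R$, define on $E$
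$$\Lambda(y,s)=\phi(y,s)-\langle\zeta,y\rangle-2zs+z^2,\qquad m_i(\zeta,z)=\min_{E_i}\Lambda.$$
The functions $m_i$ are continuous when $\zeta$ carries the weak topology. If $u=(w,z)$, $\zeta w=|w|$, and $\pi$ is optimal for $u$, then
$$J(u)=\int\Lambda\,d\pi.\tag{4.5}$$
We have $\Lambda(w_s,s)=(s-z)^2+\|w_s\|_1-\langle\zeta,w_s\rangle-\eta_s$. For $s_0$ small the following two facts hold for all $\zeta,z$.

(i) This expression is strictly convex in $s$. Indeed, its middle terms equal $\sup_{|\zeta'|\le1}\langle\zeta'-\zeta,w_s\rangle$, and the second derivatives of $w_s$ and $\eta_s$ in $s$ tend uniformly to $0$ as $s\to0$.

(ii) If $\Lambda(w_s,s)\le0$ for some $s>0$, then $m_2>0$. Indeed, in that case $|z-s|\le e^{-1/s}$ and
$$\int_0^1|\sin(\omega/s^3)|\,|\zeta-\operatorname{sign}w_s|\,d\omega\le e^{-1/s}.$$
Splitting according to whether $|\sin(\omega/s^3)|\le s^3$ gives $\|\zeta-\operatorname{sign}w_s\|_1=O(s^3)$. Integration by parts gives $\langle\operatorname{sign}w_s,y\rangle=O(s^3)$ uniformly on $K$. Hence $m_2=z^2-\max_{y\in K}\langle\zeta,y\rangle>0$.

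Take $e_0=(1,0)$ and $e_1=(w_{s_0},s_0)$, which have negative energy. The segment from $e_0$ to the origin, followed by $E_1$, shows that $c\le0$.

Suppose a path joined them in $\{J<0\}$. Consider the pairs $(\zeta,z)$ with $(w,z)$ on the path and $\zeta w=|w|$. They form a connected set, being the image of $[0,1]$ under an upper semicontinuous multifunction with nonempty compact convex values. By (4.5) this set is covered by the open sets $\{m_1<0\}$ and $\{m_2<0\}$. It meets both, at $e_1$ and $e_0$ respectively, and they are disjoint by (ii). This is impossible, so $c=0$.

Suppose $u=(w,z)$ solves (L) at the level $0$. Then $(\zeta,2z)\in\partial\Phi(u)$ for some $\zeta$ with $|\zeta|=1$ and $\zeta w=|w|$. The subgradient inequality gives $\Lambda\ge0$ on $E$. By (4.5), an optimal $\pi$ is carried by the zeros of $\Lambda$. Since $m_2\ge0$ and $\zeta\ne0$, we have $z\ne0$, so one of these zeros has $s>0$. By (ii) and (i) it is the only zero. Thus $\pi$ is the Dirac mass at $(w_s,s)$ and $J(u)=-\eta_s<0$, a contradiction.

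(c) Let $\Omega=(0,1)$, $p=2$ and $r_k(\omega)=\operatorname{sign}\sin(2^k\pi\omega)$. Let $\psi_\omega$ vanish on $(-\infty,0]$, take the value $2^{-k}r_{k+1}(\omega)$ at $2^{-k}$ for $k\ge0$, be affine between these points, and be constant on $[1,\infty)$. Then $\vartheta_\omega(t)=3t+\psi_\omega(t)$ is nondecreasing and $6$-Lipschitz. The integrand
$$f_\omega(z)=9\,|z_2-\vartheta_\omega(z_1)|-z_1-z_3^2$$
is submodular. From any point it decreases at unit rate along the curve
$$t\mapsto\big(z_1+t,\ z_2+\vartheta_\omega(z_1+t)-\vartheta_\omega(z_1),\ z_3\big),$$
whose speed is at most $7$. So every Fréchet subgradient, and hence every limiting subgradient, satisfies $|(\xi_1,\xi_2)|\ge1/7$.

Let $\Phi$ be the indicator function of the convex lattice of those $u$ for which $u_1,u_2$ are $\frac1{56}$-Lipschitz with values in $[-1,1]$ and $u_3$ is constant. For such $u$ put $X=\int|u_2-\vartheta_\omega(u_1)|\,d\omega$. We claim that $X\ge\frac18\int u_1^+$.

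Suppose $t=u_1(\omega_0)\in(2^{-k-1},2^{-k}]$, and let $D$ be the dyadic interval of length $2^{-k}$ containing $\omega_0$. We have $\psi_\omega(t)=a\,r_{k+1}(\omega)+b\,r_{k+2}(\omega)$ with $a,b\ge0$ and $a+b=t$. Testing against these two Rademacher functions shows that the mean of $|u_2(\omega_0)-\vartheta_\omega(t)|$ over $D$ is at least $t/2$. Replacing $u(\omega_0)$ by $u(\omega)$ changes this mean by at most $t/4$. Since $u_1\le2t$ on $D$, the claimed inequality holds for the integrals over $D$. The maximal intervals of this kind are disjoint and cover $\{u_1>0\}$, which proves the claim.

It follows that $J(u)+u_3^2\ge X+\int u_1^-\ge0$, and the left side vanishes only if $u_1=u_2=0$. So the level between $(0,0,-1)$ and $(0,0,1)$ is $c=0$, and $(PS)_0$ holds. Integrating the third component of (L) gives $u_3=0$. Hence a solution at the level $0$ must be $u=0$. But the first two components of every element of $\partial\Phi(0)$ vanish, so (L) fails at $0$.

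(d) Let $\Omega=(0,1)$, $p=2$, $\Phi(u)=\frac12\int u'^2$ on $H^1(0,1)$, and $f(t)=-t^+-t^2/4$. If $\max u=0$, then $\int u^2\le\int u'^2$, so $J(u)\ge\frac14\int u'^2$. Every polygon in $H^1$ from $-1$ to $1$ contains such a function, while $J\le0$ on the constants. Hence the level between $-1$ and $1$ is $c=0$.

Inclusion (C) reads
$$-u''=u/2+\zeta,\qquad u'(0)=u'(1)=0,\qquad0\le\zeta\le1,\qquad\zeta u=u^+.$$
Since $1/2$ is not a Neumann eigenvalue, $(PS)_0$ holds. Testing with $u$ gives $J(u)=-\frac12\int u^+$, so a solution at the level $0$ is nonpositive. If $\max u<0$, then $\zeta=0$, and integrating the equation gives $\int u=0$, which is impossible. Thus $\max u=0$, and the inequality above forces $u=0$.

At this point $\partial\Phi(0)=\{0\}$, while $\partial^Ff(0)=\emptyset$ and $\partial_+f(0)=\{-1\}$. This rules out $\partial^F$ and $\partial_+$. Replacing $f(t)$ by $f(-t)$ rules out $\partial_-$. $\square$
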